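\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,mathtools,amsthm}
\usepackage[title]{appendix}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{insight}{Insight}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Must the Delivery Order Depend on Parking? One Order Is Within a Constant Factor of Optimal for All Parking Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A delivery driver is usually handed a sequence of customers and then decides where to park and where to walk. Reed, Campbell, and Thomas modeled these decisions as the Capacitated Delivery Problem with Parking (CDPP) and found that time is lost when the sequence comes from the Traveling Salesman Problem (TSP). We ask how much of this loss is unavoidable when the sequence is chosen with no information about parking. The TSP order can lose a factor polynomial in the number of customers, even on a square grid. In contrast, every set of customers in every metric space has one order that is within an absolute constant factor of optimal simultaneously for all sets of parking locations, all location-dependent search times, all limits on the number, weight, and volume of packages carried, and all vehicle speeds at least the walking speed. A short deterministic algorithm computes this order from the customers alone. If driving times are proportional to walking times only up to a factor $\kappa$, the guarantee is $O(\kappa)$, which is best possible. The same order is a universal giant tour for capacitated location routing, multi-depot vehicle routing, and facility location. The constant that we prove is very large, so the result is structural and not yet a practical guarantee.
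\end{abstract}

\section{Introduction}

Parking conditions differ greatly from one street to the next. \citet{Reed21} cite search times in New York City that run from 3 minutes to an hour depending on the neighborhood. The order of deliveries, however, is commonly produced by TSP software that uses no parking data, and the driver chooses the stops along that order. This division of labor is convenient, because the order can be fixed and the vehicle loaded before the state of the curb is known.

\citet{Reed21} measure what the convenience costs. In their Capacitated Delivery Problem with Parking (CDPP), a delivery person drives between parking locations, spends a search time at each one, and serves customers on walking loops of limited capacity. Their model of industry practice, the Modified TSP, fixes a TSP order and optimizes the remaining decisions. Reoptimizing the order saves up to 11\% on average in their experiments, and they conclude that the order should be chosen together with the parking decisions. They leave spatially varying and stochastic search times for future work.

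Their finding has two possible explanations. A good order might have to depend on the parking conditions, or the TSP might simply be the wrong way to choose an order. The first explanation is plausible. When parking is free, the order must be a short tour. When parking is slow, consecutive customers must form compact groups, and the right size of a group changes with the search time, the carrying capacity, and the local density of demand. An order that ignores parking must meet all of these requirements at once.

We show that, up to a constant factor, it can. Our contributions are as follows.
\begin{itemize}
\item We construct, in any metric space, one service order whose best plan is within a constant factor of the CDPP optimum for every choice of depot, parking locations, search times, carrying capacities, and vehicle speed (Theorem~\ref{Main}). The optimum may use a different order for each choice.
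\item We show that the TSP order has no such guarantee. With $n$ customers it can lose a factor $\Omega(n^{1/6})$ on a grid with a uniform search time, and a factor $\Omega(n)$ in general.
\item We determine the effect of a mismatch between the driving and walking networks. If they agree up to a factor $\kappa$, the best possible guarantee is $\Theta(\kappa)$.
\item We derive guarantees for random search times with any joint distribution, and for location routing, multi-depot routing, and facility location.
\end{itemize}

Section~\ref{Lit} reviews earlier work. Section~\ref{Model} defines the model and states the theorem. Section~\ref{TSP} examines the TSP order. Section~\ref{Order} constructs the new order, and Section~\ref{Performance} analyzes it. Section~\ref{Conclusions} concludes. All proofs are in Appendix~\ref{Proofs}.

\section{Literature Review}\label{Lit}

Models that combine driving and walking include those of \citet{Nguyen19} and \citet{Martinez20}. The CDPP first appears as a benchmark in \citet{Reed22} and is studied for its own sake in \citet{Reed21}. Later work on park-and-loop routing develops neighborhood search \citep{LeColleter23} and exact methods \citep{Cabrera23}. These methods take the parking data as input when they choose the order.

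Without driving times, the CDPP is capacitated location routing. This problem has constant-factor approximations that combine a facility location solution with a spanning forest \citep{Ravi06,Harks13,Zhao24}. Adding a tour of the opened locations gives a constant-factor approximation for the CDPP with proportional travel times, so approximating one known instance is not the issue here. The resulting order depends on the parking locations, the search times, and the capacity. Our contribution is to remove that dependence.

Splitting a fixed order is the route-first cluster-second method of \citet{Beasley83}, surveyed by \citet{Prins14}. With one depot, any short tour can be split well for every capacity \citep{Haimovich85,Altinkemer87}, and we use this splitting argument. Fixed orders also perform well with one depot and stochastic demands \citep{Gupta12}, for which \citet{Zhao26} recently obtained tight ratios. These are the closest guarantees for a fixed order that we know. They do not cover a depot that can be moved at a cost, and Section~\ref{TSP} shows that a short tour is then not enough.

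The universal TSP asks for one order that is good for every subset of customers \citep{Platzman89,Jia05}. In general metrics a logarithmic loss is unavoidable \citep{Gorodezky10}. We keep the customers fixed and vary the places from which they are served, and the loss becomes constant. Other simultaneous guarantees include incremental and hierarchical clusterings that are good for every number of centers \citep{Mettu03,Lin10} and a single-sink tree that is good for every concave cost \citep{Goel12}. Those clusterings do not control the length of a tour through them, and that tree is built for a known sink. We know of no earlier order that is both a constant-factor tour and splits into constant-factor facility location solutions for all opening costs.

Several of our tools come from earlier work. The hierarchy is a net tree \citep{HarPeled06}. Selecting heavy balls first follows \citet{Charikar01} and \citet{Mettu03}, and the latter also introduced the radius at which a ball can pay for a facility. Bounding the length of a curve by counting the places and scales at which a set is not close to a line is the method of \citet{Jones90}, taken to metric spaces by \citet{Hahlomaa05} and \citet{David19}. Our separate treatment of a bent arc and of two nearby straight arcs follows \citet{Schul07} and \citet{David19}. The upper bound of David and Schul assumes a doubling metric, so we prove directly the estimate that we need.

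\section{The CDPP with a Fixed Service Order}\label{Model}

Section~\ref{Notation} separates the data that the order may use from the data that it may not. Section~\ref{Result} states the guarantee.

\subsection{Problem Description and Notation}\label{Notation}

There is a set $C$ of $n$ customers. Each receives one package with a given weight and volume, and several customers may share a location. Walking times $d$ are symmetric and satisfy the triangle inequality. The order may depend only on the packages and on the walking times between customers.

Everything else belongs to the \emph{scenario}. A scenario specifies a depot $0$, a finite nonempty set $\Pi$ of parking locations, and an extension of $d$ to these locations. It gives a search time $p_s\ge0$ for each $s\in\Pi$. It gives positive limits $q$, $\Psi$, and $V$, possibly infinite, on the number, weight, and volume of packages carried, such that each package can be carried alone. Finally, it gives driving times $D$, which need not be symmetric. The scenario has \emph{distortion} at most $\kappa\ge1$ if, for some $0<\delta\le1$,
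\begin{align}\label{Distortion}
\delta\, d(s,s')\le D(s,s')\le \kappa\delta\, d(s,s') && \forall s,s'\in\Pi\cup\{0\}.
\end{align}
A vehicle that uses the same streets as a pedestrian at any higher constant speed has $\kappa=1$.

A \emph{plan} is a sequence of stops in $\Pi$, visited by a drive that begins and ends at the depot. At each stop the delivery person walks one or more loops. Each loop starts and ends at the vehicle and respects the three limits, and each customer is served exactly once. A parking location may be used again, but its search time is paid at every stop. The \emph{foot cost} of a plan is its search time plus its walking time. Its \emph{completion time} also includes the driving time. We omit the loading time of \citet{Reed21}, which is the same for all plans.

A plan \emph{follows} an order $\pi$ of $C$ if it serves the customers exactly in that order. Each stop then serves an interval of $\pi$. Let $F(\pi)$ and $T(\pi)$ be the least foot cost and the least completion time among plans that follow $\pi$, and let $F^*$ and $T^*$ be the minima over all plans. Both $F(\pi)$ and $T(\pi)$ are computable in polynomial time by a dynamic program whose state is the number of customers served and the position of the vehicle. Table~\ref{Symbols} collects the notation.

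\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
\textbf{Notation} & \textbf{Description}\\
\midrule
$d$, $D$ & Walking time and driving time\\
$\Pi$, $p_s$ & Parking locations and search time at $s\in\Pi$\\
$q$, $\Psi$, $V$ & Limits on the number, weight, and volume of packages in a loop\\
$\kappa$ & Distortion between driving and walking times\\
$F(\pi)$, $F^*$ & Least foot cost with and without the order $\pi$ imposed\\
$T(\pi)$, $T^*$ & Least completion time with and without the order $\pi$ imposed\\
\bottomrule
\end{tabular}
\caption{Notation for the model.}\label{Symbols}
\end{table}

\subsection{Main Result}\label{Result}

\begin{theorem}\label{Main}
There is an absolute constant $K$ with the following property. For any set of customers, Algorithm~\ref{Alg} computes in polynomial time an order $\pi$ such that
\begin{enumerate}[(a)]
\item $F(\pi)\le K F^*$ in every scenario;
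\item $T(\pi)\le 3K\kappa\, T^*$ in every scenario with distortion at most $\kappa$.
\end{enumerate}
\end{theorem}

The constant does not depend on $n$, on the dimension of the metric, or on the range of the search times. We have not optimized it, and the proof gives a value of roughly $10^{10}$. Throughout, $O(\cdot)$ hides only absolute constants.

\section{Is the TSP Order Good Enough?}\label{TSP}

The Modified TSP returns a plan that follows an optimal TSP tour $\pi$ of the depot and the customers, so its completion time is at least $T(\pi)$. Claim~\ref{BadTSP} shows that this can be far from optimal. Part (a) uses the grid setting of \citet{Reed21}.

\begin{claim}\label{BadTSP}
The following hold with $\Pi=C$ and $\kappa=1$.
\begin{enumerate}[(a)]
\item Fix $q$. On the $\sqrt n\times\sqrt n$ unit grid with $\sqrt n$ even and uniform search time $p=n$, some optimal TSP tour $\pi$ has $T(\pi)/T^*=\Omega(n^{1/6})$.
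\item There are instances with location-dependent search times in which every optimal TSP tour $\pi$ has $T(\pi)/T^*=\Omega(n)$.
\end{enumerate}
\end{claim}

In part (a), intervals of the tour are long and thin, so the delivery person walks too far. In part (b), the tour keeps returning to a district where parking is slow. A good order must avoid both defects at every scale and still be short.

\section{An Order That Ignores Parking}\label{Order}

Call the distinct customer locations \emph{sites}, and let $X$ be the set of sites. Let $B(x,r)$ be the set of sites at distance at most $r$ from a location $x$. For $Z\subseteq X$, let $a_0(Z)$, $a_1(Z)$, and $a_2(Z)$ be the number, weight, and volume of the packages addressed to $Z$. For each integer $i$, called a \emph{level}, put $r_i=32^i$.

Algorithm~\ref{Alg} makes two passes. The first groups the sites from small scales to large, starting each group where demand is heaviest. It rotates through the three measures of demand because it does not know which limit will bind. The second pass goes from large scales to small and lists each group from one end to the other.

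\begin{algorithm}[h]
\caption{Service order}\label{Alg}
\begin{algorithmic}[1]
\STATE Choose $i$ with $r_i$ less than every distance between distinct sites. Set $N_i=X$.
\WHILE{$|N_i|>1$}
\STATE Increase $i$ by one. Set $N_i=\emptyset$ and mark all points of $N_{i-1}$ unassigned.
\WHILE{some point of $N_{i-1}$ is unassigned}
\STATE Select an unassigned $y$ that maximizes $a_{i\bmod 3}(B(y,r_i/8))$ and add it to $N_i$.
\STATE Assign to $y$, as its \emph{children}, all unassigned $x\in N_{i-1}$ with $d(x,y)\le r_i$, including $y$.
\ENDWHILE
\ENDWHILE
\STATE At the top level, let the list $\pi_i$ consist of the single point of $N_i$.
\FOR{each level $i$ above the starting level, from the top down}
\STATE For each $y\in N_i$, take two children $b,b'$ at maximum distance ($b=b'$ for an only child). If $y$ has a predecessor $y^-$ in $\pi_i$, name them so that $d(b,y^-)\le d(b',y^-)$.
\STATE Form $\pi_{i-1}$ by replacing each $y$ in $\pi_i$ with its children, sorted by increasing distance from its $b$.
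\ENDFOR
\STATE Return the final list of sites, with the customers at each site placed consecutively.
\end{algorithmic}
\end{algorithm}

Ties are broken arbitrarily. Each level takes $O(n^2)$ operations, and the number of levels needed is logarithmic in the ratio of the largest to the smallest distance between sites. In the analysis we let the construction run over all integer levels. Thus $N_i=X$ at all low levels and $|N_i|=1$ at all high levels.

Following parents from a site leads to one point of $N_i$, its level-$i$ \emph{center}. The sites with center $y\in N_i$ form the level-$i$ \emph{block} of $y$, which contains $y$. Centers and blocks at different levels are regarded as different objects, even if they coincide as points or sets.

\begin{lemma}\label{Nets}
The following hold at every level $i$.
\begin{enumerate}[(a)]
\item Distinct points of $N_i$ are more than $r_i$ apart. Each site is within $2r_i$ of its level-$i$ center. Each block is an interval of $\pi$.
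\item The parent $y$ of $x\in N_{i-1}$ is the first selected point of $N_i$ within $r_i$ of $x$.
\item The load $a_{i\bmod3}(B(\cdot,r_i/8))$ is nonincreasing in the order of selection, and it is at least as large at a parent as at each of its children.
\end{enumerate}
\end{lemma}

Charging $O(r_i)$ for every block at every level would bound the length of $\pi$ only within a logarithmic factor. We avoid that factor by showing that no charge is needed where the customers look like a single street.

A list $x_1,\dots,x_m$ of points of $N_j$ is a \emph{chain} of level $j$ if consecutive points are at most $5r_j$ apart and
\begin{align}\label{Chain}
d(x_a,x_c)>\max\{d(x_a,x_b),\,d(x_b,x_c)\} && \forall a<b<c.
\end{align}
A center $y\in N_i$ is \emph{flat} if $N_{i-1}\cap B(y,7r_i)$ can be listed as a chain of level $i-1$. A center $x\in N_j$ is \emph{tight} if it has a predecessor $x^-$ in $\pi_j$ and
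\begin{align}\label{Tight}
d(x^-,x)\le5r_j,\qquad \max\{d(z,x^-),d(z,x)\}\ge d(x^-,x)\quad\forall z\in N_j.
\end{align}
Otherwise $x$ is \emph{loose}. The second condition in \eqref{Tight} says that $x^-$ and $x$ are relative neighbors in the sense of \citet{Toussaint80}. Claim~\ref{Propagate} shows that tightness passes down through flat centers.

\begin{claim}\label{Propagate}
Let $y\in N_i$ be flat. Then
\begin{enumerate}[(a)]
\item every child of $y$ other than the first in $\pi_{i-1}$ is tight;
\item if $y$ and its successor $y^+$ in $\pi_i$ are both tight, the first child of $y^+$ is tight.
\end{enumerate}
\end{claim}

\section{Performance of the Order}\label{Performance}

Fix a scenario. Since $F(\pi)$ and $F^*$ are continuous in the search times, we may assume that all search times are positive when proving Theorem~\ref{Main}(a). Fix a \emph{reference plan} with foot cost $F^*$. Let $S$ be the set of parking locations it uses and $L$ its walking time. Put
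\begin{align*}
P=\sum_{s\in S}p_s,\qquad \Lambda=L+2P\le2F^*,\qquad
\rho(x)=\min_{s\in S}d(x,s),\qquad g(x)=\min_{s\in S}\{d(x,s)+p_s\}.
\end{align*}
Both $\rho$ and $g$ are $1$-Lipschitz, and $\rho\le g$. Section~\ref{Counting} counts the centers at which the order can waste time. Section~\ref{Stops} builds a plan that follows $\pi$ with foot cost $O(\Lambda)$. Section~\ref{Consequences} gives consequences and limits.

\subsection{Counting Costly Centers}\label{Counting}

Call $y\in N_i$ \emph{transitional} if $\rho(y)\le20r_{i+1}$ and $g(y)>r_i/16$. On the scale $r_i$, such a center is near $S$ but does not have very cheap access to it. Let $t_i$ be the number of transitional centers of level $i$.

\begin{claim}\label{Transitional}
$\sum_i r_it_i=O(\Lambda)$.
\end{claim}

Farther from cheap parking, centers can be numerous at many levels. However, few of them fail to be flat. Let $E_i$ be the set of non-flat $y\in N_i$ with $g(y)\ge14r_i$, and let $e_i$ be the total number of their children.

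\begin{claim}\label{Nonflat}
$\sum_i r_ie_i=O(\Lambda)$.
\end{claim}

By Claim~\ref{Propagate}, a loose center in a flat region gives rise to at most two loose centers one level down, while the scale shrinks by a factor of $32$. This leads to the next bound. Let $U_i$ be the set of loose $y\in N_i$ with $g(y)>r_i/16$.

\begin{claim}\label{Loose}
$\sum_i r_i|U_i|=O(\Lambda)$.
\end{claim}

\subsection{Choosing the Stops}\label{Stops}

Measure loads as fractions of the limits: $\mu_0=a_0/q$, $\mu_1=a_1/\Psi$, $\mu_2=a_2/V$, and $\mu=\mu_0+\mu_1+\mu_2$. A site $c$ is \emph{ready} at level $i$ if some $s\in S$ satisfies
\begin{align}\label{Ready}
d(c,s)\le r_i/16,\qquad p_s\le r_i\max\bigl\{1,\ \mu_{i\bmod3}(B(c,r_i/16))\bigr\}.
\end{align}
Let $\ell(c)$ be the lowest level at which $c$ is ready. It exists because the search times are positive and \eqref{Ready} holds for large $i$. If $g(c)\le r_i/16$, then \eqref{Ready} holds. Hence
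\begin{align}\label{NotReady}
g(c)>r_i/16 && \forall i<\ell(c).
\end{align}
We will serve $c$ from within distance $9r_{\ell(c)}$. Claim~\ref{Radial} shows that carrying its packages that far is affordable.

\begin{claim}\label{Radial}
$\sum_{c\in X}\mu(c)\,r_{\ell(c)}=O(\Lambda)$.
\end{claim}

A level-$i$ block is \emph{active} if it contains a site $c$ with $\ell(c)\le i$. The parent of an active block is active. An \emph{anchor} is an active block with no active child, and a \emph{cell} is an inactive block with an active parent. The anchors are disjoint, and the cells partition $X$.

For an anchor $A$ with center $y\in N_i$, let $s_A$ be a location of least search time among those of $S$ within $5r_i$ of $y$. There is one by \eqref{Ready} and Lemma~\ref{Nets}(a). The plan stops once for each anchor.

\begin{lemma}\label{Intervals}
The order $\pi$ can be cut into intervals $I_A$, one for each anchor $A$ and each a union of cells, with the following property. If $c\in I_A$ lies in a cell of level $i-1$, then $d(c,s_A)\le9r_i\le9r_{\ell(c)}$.
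\end{lemma}

We serve $I_A$ from $s_A$. The next two claims bound the walking time and the search time, and together they give Theorem~\ref{Main}(a).

\begin{claim}\label{Walking}
The intervals $I_A$ can be served in order from the locations $s_A$ by feasible loops of total length $O(\Lambda)$.
\end{claim}

\begin{claim}\label{Parking}
$\sum_A p_{s_A}=O(\Lambda)$, where the sum is over all anchors.
\end{claim}

The danger in Claim~\ref{Parking} is that many anchors, at many levels, pay for one expensive location. This is where selecting heavy balls first is used.

\subsection{Consequences and Limits}\label{Consequences}

Because one order works for all scenarios at once, Theorem~\ref{Main} applies directly to several related settings.

\begin{corollary}\label{Cor}
Let $\pi$ be the order returned by Algorithm~\ref{Alg}.
\begin{enumerate}[(a)]
\item Suppose the scenario is random, has distortion at most $\kappa$, and is revealed after the order is fixed but before the stops are chosen. For any distribution, $\mathbb E\,T(\pi)\le3K\kappa\,\mathbb E\,T^*$.
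\item Suppose $\Pi=C$ and the search time is uniform. Then Theorem~\ref{Main} holds with $2K$ in place of $K$ even if each stop must be at one of the customers that it serves. In particular, no customer is used as a stop twice.
\item Consider any instance on the customers $C$ of metric location routing with capacitated vehicles and uncapacitated depots, of multi-depot vehicle routing with unlimited fleets, or of uncapacitated facility location. The order $\pi$ can be cut into intervals, each served from one depot, at a cost within a factor $K$ of optimal. This holds even if an opening cost is paid for every interval.
\end{enumerate}
\end{corollary}

The distortion cannot be removed from Theorem~\ref{Main}(b), even if the order is allowed to see the driving times.

\begin{claim}\label{Kappa}
Let $m\ge2$ be an integer.
\begin{enumerate}[(a)]
\item There is a set of customers such that every order $\pi$ has $T(\pi)\ge(\kappa/3)T^*$ in some scenario with distortion $\kappa=m$.
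\item There is a set of customers with fixed driving times of distortion $\kappa=m^2$ such that every order $\pi$ has $T(\pi)=\Omega(\sqrt\kappa)\,T^*$ for some uniform search time.
\end{enumerate}
\end{claim}

Insight~\ref{Summary} puts these results in operational terms.

\begin{insight}\label{Summary}
When driving and walking times are roughly proportional, parking data are needed to choose the stops but, up to a constant factor, not to choose the order. The unbounded loss of the Modified TSP comes from using tour length as the only criterion for the order.
\end{insight}

\section{Conclusions and Future Work}\label{Conclusions}

Up to a constant factor, the delivery order need not depend on parking. One order, computed from the customers alone, serves for every placement of parking locations, every pattern of search times, and every carrying capacity. An optimal TSP tour can miss this guarantee by a polynomial factor.

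The main open problem is the best constant. Our bound does not say that Algorithm~\ref{Alg} beats the TSP order on instances of realistic size, and we report no experiments. An implementation would presumably use a scale ratio much smaller than $32$. It would also be useful to know whether an order with a constant guarantee can have length within $1+\varepsilon$ of the shortest tour. When the order may use the driving times, the best dependence on the distortion lies between $\sqrt\kappa$ and $\kappa$. Finally, our stops are chosen with knowledge of the search times. Search times that are discovered only on arrival, or that change during the tour, remain to be studied.

\begin{thebibliography}{99}\small

\bibitem[Altinkemer and Gavish(1987)]{Altinkemer87} K. Altinkemer and B. Gavish. Heuristics for unequal weight delivery problems with a fixed error guarantee. \emph{Operations Research Letters}, 6, 1987.

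\bibitem[Beasley(1983)]{Beasley83} J. E. Beasley. Route first--cluster second methods for vehicle routing. \emph{Omega}, 11, 1983.

\bibitem[Cabrera et~al.(2023)]{Cabrera23} N. Cabrera, J.-F. Cordeau, and J. E. Mendoza. Solving the park-and-loop routing problem by branch-price-and-cut. \emph{Transportation Research Part C}, 157, 2023.

\bibitem[Charikar et~al.(2001)]{Charikar01} M. Charikar, S. Khuller, D. M. Mount, and G. Narasimhan. Algorithms for facility location problems with outliers. In \emph{SODA}, 2001.

\bibitem[David and Schul(2019)]{David19} G. C. David and R. Schul. A sharp necessary condition for rectifiable curves in metric spaces. arXiv:1902.04030, 2019.

\bibitem[Goel and Post(2012)]{Goel12} A. Goel and I. Post. One tree suffices: A simultaneous $O(1)$-approximation for single-sink buy-at-bulk. \emph{Theory of Computing}, 8, 2012.

\bibitem[Gorodezky et~al.(2010)]{Gorodezky10} I. Gorodezky, R. D. Kleinberg, D. B. Shmoys, and G. Spencer. Improved lower bounds for the universal and a priori TSP. In \emph{APPROX}, 2010.

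\bibitem[Gupta et~al.(2012)]{Gupta12} A. Gupta, V. Nagarajan, and R. Ravi. Approximation algorithms for VRP with stochastic demands. \emph{Operations Research}, 60, 2012.

\bibitem[Hahlomaa(2005)]{Hahlomaa05} I. Hahlomaa. Menger curvature and Lipschitz parametrizations in metric spaces. \emph{Fundamenta Mathematicae}, 185, 2005.

\bibitem[Haimovich and Rinnooy~Kan(1985)]{Haimovich85} M. Haimovich and A. H. G. Rinnooy Kan. Bounds and heuristics for capacitated routing problems. \emph{Mathematics of Operations Research}, 10, 1985.

\bibitem[Har-Peled and Mendel(2006)]{HarPeled06} S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. \emph{SIAM Journal on Computing}, 35, 2006.

\bibitem[Harks et~al.(2013)]{Harks13} T. Harks, F. G. K\"onig, and J. Matuschke. Approximation algorithms for capacitated location routing. \emph{Transportation Science}, 47, 2013.

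\bibitem[Jia et~al.(2005)]{Jia05} L. Jia, G. Lin, G. Noubir, R. Rajaraman, and R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. In \emph{STOC}, 2005.

\bibitem[Jones(1990)]{Jones90} P. W. Jones. Rectifiable sets and the traveling salesman problem. \emph{Inventiones Mathematicae}, 102, 1990.

\bibitem[Le~Colleter et~al.(2023)]{LeColleter23} T. Le Colleter, D. Dumez, F. Lehu\'ed\'e, and O. P\'eton. Small and large neighborhood search for the park-and-loop routing problem with parking selection. \emph{European Journal of Operational Research}, 308, 2023.

\bibitem[Lin et~al.(2010)]{Lin10} G. Lin, C. Nagarajan, R. Rajaraman, and D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. \emph{SIAM Journal on Computing}, 39, 2010.

\bibitem[Martinez-Sykora et~al.(2020)]{Martinez20} A. Martinez-Sykora et al. Optimised solutions to the last-mile delivery problem in London using a combination of walking and driving. \emph{Annals of Operations Research}, 295, 2020.

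\bibitem[Mettu and Plaxton(2003)]{Mettu03} R. R. Mettu and C. G. Plaxton. The online median problem. \emph{SIAM Journal on Computing}, 32, 2003.

\bibitem[Nguyen et~al.(2019)]{Nguyen19} T. B. T. Nguyen et al. Optimising parcel deliveries in London using dual-mode routing. \emph{Journal of the Operational Research Society}, 70, 2019.

\bibitem[Platzman and Bartholdi(1989)]{Platzman89} L. K. Platzman and J. J. Bartholdi. Spacefilling curves and the planar travelling salesman problem. \emph{Journal of the ACM}, 36, 1989.

\bibitem[Prins et~al.(2014)]{Prins14} C. Prins, P. Lacomme, and C. Prodhon. Order-first split-second methods for vehicle routing problems: A review. \emph{Transportation Research Part C}, 40, 2014.

\bibitem[Ravi and Sinha(2006)]{Ravi06} R. Ravi and A. Sinha. Approximation algorithms for problems combining facility location and network design. \emph{Operations Research}, 54, 2006.

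\bibitem[Reed et~al.(2021)]{Reed21} S. Reed, A. M. Campbell, and B. W. Thomas. Does parking matter? The impact of search time for parking on last-mile delivery optimization. arXiv:2107.06788, 2021.

\bibitem[Reed et~al.(2022)]{Reed22} S. Reed, A. M. Campbell, and B. W. Thomas. The value of autonomous vehicles for last-mile deliveries in urban environments. \emph{Management Science}, 68, 2022.

\bibitem[Schul(2007)]{Schul07} R. Schul. Subsets of rectifiable curves in Hilbert space: The analyst's TSP. \emph{Journal d'Analyse Math\'ematique}, 103, 2007.

\bibitem[Toussaint(1980)]{Toussaint80} G. T. Toussaint. The relative neighbourhood graph of a finite planar set. \emph{Pattern Recognition}, 12, 1980.

\bibitem[Zhao and Xiao(2026)]{Zhao26} J. Zhao and M. Xiao. Tight approximations for fixed-order vehicle routing with stochastic demands. arXiv:2610.16802, 2026.

\bibitem[Zhao et~al.(2024)]{Zhao24} J. Zhao, M. Xiao, and S. Wang. Improved approximation algorithms for capacitated location routing. In \emph{IJCAI}, 2024.

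\end{thebibliography}

\newpage
\begin{appendices}

\section{Proofs}\label{Proofs}

\subsection{Proof of Claim \ref{BadTSP}}

\begin{proof}
(a) Let $m=\sqrt n$. The customers are $\{1,\dots,m\}^2$, the depot is $(0,0)$, $d$ is rectilinear distance, and $D=\delta d$ for any $0<\delta\le1$. Let $\pi$ traverse row $1$ from $(1,1)$, snake through rows $2,\dots,m$ within columns $2,\dots,m$, and descend column $1$ to $(1,2)$. The depot edges have lengths $2$ and $3$ and all other edges have length $1$, so this tour is optimal.

The order consists of straight runs of at least $m-1$ customers each. A stop that serves $k$ consecutive customers meets at most $k/(m-1)+2$ runs. Each run has at most $m/4+1$ customers within distance $m/8$ of the stop. Hence, if $m$ is large and $k\ge4m$, at least $k/2$ of the customers are farther away than $m/8$, and the stop requires walking time at least $km/(8q)$. If $k<4m$, the search time $m^2$ exceeds $km/4$. Summing over stops gives $T(\pi)\ge n^{3/2}/(8q)$.

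For comparison, cut the grid into $O(n^{1/3})$ rectangles with sides at most $\lceil n^{1/3}\rceil$. Park once in each and serve its customers one at a time. This gives $T^*=O(n^{4/3})$.

(b) Take $m$ central customers at mutual distance $1$. Take $m$ remote locations, at distance $m$ from each central customer and $2m$ from each other. One remote location is the depot and the others are customers, so $n=2m-1$. Let $q=1$ and $D=d/m$. The search time is $m$ at central customers and $0$ at remote ones. Parking once in the center and once at each remote customer gives $T^*=O(m)$.

The $d$-length of a tour is $2m^2$ plus its number of edges between central customers. Every optimal tour therefore alternates between central and remote locations. Pair each remote customer with the central customer that follows it. If either is served from a location of the other kind, its loop has length $2m$. Otherwise the central customer is the first one served at a new central stop, which costs $m$. Thus $T(\pi)\ge m(m-1)$.
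\end{proof}

\subsection{Proof of Lemma \ref{Nets}}

\begin{proof}
A point stays unassigned exactly until a point within $r_i$ of it is selected. This gives (b) and the separation in (a). Each selection maximizes a fixed function over a shrinking set, which gives (c). A site is within $\sum_{j\le i}r_j\le2r_i$ of its level-$i$ center. Blocks are intervals because the second pass replaces each center by its children in place.
\end{proof}

\subsection{Proof of Claim \ref{Propagate}}

\begin{proof}
List $Z=N_{i-1}\cap B(y,7r_i)$ as a chain. In this proof, ``between'' and ``interval'' refer to this chain. We first make two observations.

First, two consecutive points $x,x'$ of the chain with $x\in B(y,6r_i)$ satisfy the inequalities \eqref{Tight} at level $i-1$. Indeed, $d(x,x')\le5r_{i-1}<r_i$. A point of $N_{i-1}$ at distance less than $d(x,x')$ from both would therefore lie in $Z$, contrary to \eqref{Chain}.

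Second, the children of any $z\in N_i\cap B(y,5r_i)$ form an interval that contains $z$. To see this, let $x$ be a child of $z$ and let $x'$ lie strictly between $z$ and $x$. Then $d(x',z)<r_i$, so the parent $z'$ of $x'$ lies in $Z$. Suppose $z'\ne z$. Then
\[
d(z,z')>r_i\ge\max\{d(z,x),\,d(z',x')\}.
\]
By \eqref{Chain}, $z'$ is neither equal to $x$ nor between $z$ and $x$, and $z$ is not between $z'$ and $x'$. The four points therefore appear in the order $z,x',x,z'$ or its reverse, which gives $d(z',x)<r_i$. Now both $z$ and $z'$ are within $r_i$ of both $x$ and $x'$. By Lemma~\ref{Nets}(b), each of $z,z'$ was selected before the other, a contradiction.

By \eqref{Chain}, the farthest pair in an interval consists of its two ends, and sorting by distance from one end lists the interval monotonically. The two observations now give (a).

For (b), let $y^-$ be the predecessor of $y$ in $\pi_i$. Both $y^-$ and $y^+$ lie in $N_i\cap B(y,5r_i)$. By tightness and \eqref{Chain}, no point of $N_i$ lies strictly between $y^-$ and $y$ or strictly between $y$ and $y^+$. Thus $y^-$ and $y^+$ are on opposite sides of $y$, say with $y^-$ on the left.

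A point $x$ between $y$ and $y^+$ is within $5r_i$ of $y$, so its parent $z$ lies in $Z$. If $z\notin\{y,y^+\}$, then $y$ or $y^+$ lies between $x$ and $z$ and is within $r_i$ of $z$, which is impossible. Hence the children of $y$ and the children of $y^+$ form adjacent intervals. The predecessors $y^-$ and $y$ lie to the left of these respective intervals, so the algorithm lists both from left to right. The last child of $y$ and the first child of $y^+$ are therefore consecutive in the chain, and the first observation applies.
\end{proof}

\subsection{Proof of Claim \ref{Transitional}}

In this proof and the next we view walks as continuous curves. For each $s\in S$, add a new point $s^*$, called a \emph{root}, joined to $s$ by an edge of length $p_s$, and extend $d$ by shortest paths. Embed the resulting finite space isometrically in a finite-dimensional $\ell_\infty$ space by $x\mapsto d(x,\cdot)$, and draw each step of a walk as a line segment. The functions $\rho$ and $g$ extend to this space as the distances to $S$ and to the set of roots.

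\begin{proof}
Let $y\in N_i$ be transitional. Suppose first that $\rho(y)\le r_i/32$, and charge $r_i$ to a nearest $s\in S$. Since $g(y)>r_i/16$, we have $r_i<32p_s$. By Lemma~\ref{Nets}(a), $s$ is charged at most once per level. These charges total at most $64P$.

Now suppose that $\rho(y)>r_i/32$. Some loop of the reference plan passes through $y$ and returns to $S$. Charge $r_i$ to the stretch of that loop of length $r_i/64$ that starts at $y$. Stretches charged at the same level are disjoint. Along such a stretch $r_i/64<\rho\le641r_i$, and a given value of $\rho$ satisfies these inequalities for at most four levels. These charges total at most $256L$.
\end{proof}

\subsection{Proof of Claim \ref{Nonflat}}

\begin{proof}
For each $s\in S$, concatenate the loops of the reference plan at $s$, begin and end at $s^*$, and shortcut the returns to the vehicle. The resulting closed walks have total length at most $\Lambda$ and visit every site. The first and last vertex of each is a root, and all other vertices are sites. Let $\Gamma$ be the union of their segments. At level $i$ write $u=r_{i-1}$ and $\eta=\eta_i=u/200$.

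\medskip\noindent\emph{Step 1: The walks have few bends.}
Call a consecutive part of a walk $w_0,w_1,\dots$ \emph{straight} if its steps have length at most $\eta$ and, for all indices $a<b<c$ in it,
\begin{align}\label{Straight}
d(w_a,w_b)+d(w_b,w_c)\le d(w_a,w_c)+\eta.
\end{align}
Scan each walk and greedily partition its vertex sequence into maximal straight \emph{pieces}. Let $b_i$ be the total number of breaks between consecutive pieces. We show that
\begin{align}\label{Breaks}
\sum_i\eta_ib_i\le4\Lambda.
\end{align}

A step of length $h$ is too long only at levels with $\eta_i<h$. Breaks at such steps therefore contribute at most $2\Lambda$. Every other break gives a triple $a<b<c$ that violates \eqref{Straight}, with $a,b$ in one piece and $c$ the first index of the next. At a fixed level, the open intervals $(a,c)$ of these triples are disjoint.

For one walk and a set $J$ of its indices, let $\mathrm{len}(J)$ be the length of the walk shortcut to $J$. Define $\Phi(\theta)=\max_J\{\mathrm{len}(J)-\theta|J|\}$, a form of the truncated variation of a path. This function is nonincreasing and lies between $0$ and the length of the walk.

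Let $J$ attain $\Phi(\eta)$. Suppose that $k_1$ of the walk's triples have an index of $J$ in $(a,c)$ and $k_2$ do not. Then $k_1\le|J|$. For the other $k_2$ triples, first add all their indices $a$ and $c$ to $J$, which does not decrease the length. Then add their indices $b$, each of which increases it by more than $\eta$. Hence
\[
\Phi(\eta/6)\ge\mathrm{len}(J)+\eta k_2-\tfrac{\eta}{6}(|J|+3k_2)\ge\Phi(\eta)+\tfrac{\eta}{2}(k_1+k_2).
\]
Since $\eta_i/6\ge\eta_{i-1}$, these inequalities telescope over the levels. Summed over the walks, the triples contribute at most $2\Lambda$. This proves \eqref{Breaks}.

\medskip\noindent\emph{Step 2: A bound for nearby arcs.}
Let $H(\theta)$ be the infimum of the sum of diameters over all finite covers of $\Gamma$ by sets of diameter at most $\theta$. This is the quantity used to define Hausdorff length. It is nonincreasing and lies in $[0,\Lambda]$. Put $\Delta_i=H(\eta_i)-H(50r_i)\ge0$. Since $50r_i\le\eta_{i+4}$,
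\begin{align}\label{Deltas}
\sum_i\Delta_i\le4\Lambda.
\end{align}

By an \emph{arc} we mean the image of a continuous stretch of one of the walks. Suppose that finitely many arcs are pairwise more than $\eta$ apart. Divide them into groups whose unions $Z_1,\dots,Z_m$ have diameter at most $49r_i$. Then
\begin{align}\label{Merge}
\sum_{\text{arcs }\gamma}\diam\gamma\ \le\ \Delta_i+\sum_{j=1}^m(\diam Z_j+2\eta).
\end{align}
To see this, take any finite cover of $\Gamma$ by sets of diameter at most $\eta$. Each set meets at most one arc. The sets that meet an arc $\gamma$ have total diameter at least $\diam\gamma$, because the distance from a suitable point of $\gamma$ is a $1$-Lipschitz map of $\gamma$ onto $[0,\diam\gamma]$. For each $j$, replace the sets that meet $Z_j$ by their union, whose diameter is at most $\diam Z_j+2\eta\le50r_i$. The new cover has total diameter at least $H(50r_i)$. Taking the infimum over the original cover gives \eqref{Merge}.

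\medskip\noindent\emph{Step 3: A non-flat center is near a point off its piece.}
Let $y\in E_i$ and let $Q$ be a piece that contains $y$. We show that some point of $Z=N_{i-1}\cap B(y,7r_i)$ is more than $20\eta$ from every vertex of $Q$.

Suppose not. Let $f$ be the distance from the first vertex of $Q$. By \eqref{Straight}, $|f(w)-f(w')|\ge d(w,w')-\eta$ for all vertices $w,w'$ of $Q$. Since $81\eta<u/2$, it follows that
\begin{align}\label{Line}
d(x,x')-u/2<|f(x)-f(x')|\le d(x,x') && \forall x,x'\in Z.
\end{align}
Distinct points of $Z$ are more than $u$ apart, so their values of $f$ differ by more than $u/2$. Sort $Z$ by $f$. For $a<b<c$,
\[
d(x_a,x_c)\ge f(x_c)-f(x_a)>u/2+f(x_b)-f(x_a)>d(x_a,x_b),
\]
and likewise $d(x_a,x_c)>d(x_b,x_c)$. Thus \eqref{Chain} holds.

Because $y$ is not flat, two consecutive points $x,x'$ must be more than $5u$ apart. By \eqref{Line}, their values of $f$ differ by more than $4.5u$. Let $h$ be the average of these two values. Along $Q$ the function $f$ moves in steps of at most $\eta$ and comes within $20\eta$ of both values, so some vertex $w$ of $Q$ has $|f(w)-h|\le\eta$.

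Both $f(x)$ and $f(x')$ are within $7r_i$ of $f(y)$, so $|h-f(y)|<7r_i-2.25u$. Therefore $d(w,y)<7r_i-2.25u+2\eta$. Since $g(y)\ge14r_i$, the vertex $w$ is not a root and so is a site. Its level-$(i-1)$ center $z$ is within $2u$ of it. Hence $z\in Z$ and $|f(z)-h|\le2u+\eta<2.25u$. This places $z$ strictly between $x$ and $x'$, a contradiction.

\medskip\noindent\emph{Step 4: Counting separated non-flat centers.}
Let $Y_i$ be a maximal subset of $E_i$ with pairwise distances greater than $20r_i$. For each $y\in Y_i$ choose a piece $Q$ that contains it. If an end vertex of $Q$ is within $8r_i$ of $y$, then that vertex is not a root and so is next to a break. No vertex is within $8r_i$ of two points of $Y_i$. This case therefore covers at most $2b_i$ points.

For each remaining $y$, follow $Q$ from $y$ in both directions to the first vertices that are more than $8r_i$ from $y$. The arc between them lies within $8r_i+\eta$ of $y$. By \eqref{Straight}, its diameter is at least $16r_i-\eta$. Next take the point $x$ given by Step 3, and follow a walk through $x$ continuously until its distance from $x$ first equals $10\eta$. This is possible because $g(x)\ge7r_i$. The second arc has diameter at least $10\eta$ and is more than $\eta$ from the first. The union of the two arcs has diameter at most $16r_i+2\eta$, and arcs that belong to different points of $Y_i$ are more than $\eta$ apart.

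Apply \eqref{Merge} with one group for each such $y$. Each group contributes at least $16r_i+9\eta$ on the left and at most $16r_i+4\eta$ on the right. Consequently
\begin{align}\label{Separated}
|Y_i|\le2b_i+\frac{\Delta_i}{5\eta_i}.
\end{align}

\medskip\noindent\emph{Step 5: Counting children.}
Each child $x$ of a point of $E_i$ has $g(x)\ge13r_i$ and is within $21r_i$ of a point of $Y_i$. Follow a walk through $x$ until its distance from $x$ first equals $u/4$. These $e_i$ arcs are pairwise more than $u/2$ apart. Group them according to a nearest point of $Y_i$ to $x$. Each group has diameter at most $42r_i+u/2$, so \eqref{Merge} gives
\[
\tfrac14r_{i-1}e_i\le\Delta_i+43r_i|Y_i|.
\]
Since $r_i=6400\eta_i$, the claim follows from \eqref{Breaks}, \eqref{Deltas}, and \eqref{Separated}.
\end{proof}

\subsection{Proof of Claim \ref{Loose}}

\begin{proof}
Let $x\in U_{i-1}$. If $g(x)\le20r_i$, then $x$ is transitional. Otherwise its parent $y$ has $g(y)>19r_i$, and there are three cases.
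\begin{itemize}
\item The point $x$ is not the first child of $y$. Then $y\in E_i$ by Claim~\ref{Propagate}(a). This covers at most $e_i$ points.
\item The point $x$ is the first child, and $y$ is loose. Then $y\in U_i$. This covers at most $|U_i|$ points.
\item The point $x$ is the first child, and $y$ is tight. Then the predecessor $y^-$ of $y$ has $g(y^-)>14r_i$. By Claim~\ref{Propagate}(b), $y^-$ is loose or non-flat, so $y^-\in U_i\cup E_i$. This covers at most $|U_i|+e_i$ points.
\end{itemize}
Thus $|U_{i-1}|\le t_{i-1}+2e_i+2|U_i|$. The sum $\Sigma=\sum_ir_i|U_i|$ is finite, because $|U_i|\le n$ and $U_i$ is empty for large $i$. Multiply the inequality by $r_{i-1}$ and sum over $i$. Claims~\ref{Transitional} and~\ref{Nonflat} give $\Sigma\le O(\Lambda)+\Sigma/16$.
\end{proof}

\subsection{Proof of Claim \ref{Radial}}

\begin{proof}
Fix $k\in\{0,1,2\}$. A loop of length $h$ in the reference plan carries $\mu_k$-load at most $1$, and each of its customers has $\rho\le h/2$. Hence $\sum_c\mu_k(c)\rho(c)\le L/2$.

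Let $j(c)$ be the largest level below $\ell(c)$ that is congruent to $k$ modulo $3$. Then $r_{\ell(c)}\le32^3r_{j(c)}$, so it suffices to bound $\sum_c\mu_k(c)r_{j(c)}$. The sites with $\rho(c)>r_{j(c)}/32$ contribute at most $16L$.

Group the other sites by a nearest location $s\in S$. In the group of $s$, choose $c$ with the largest value $j=j(c)$. The whole group lies in $B(s,r_j/32)\subseteq B(c,r_j/16)$. Since $c$ is not ready at level $j$, we have $r_j\,\mu_k(B(c,r_j/16))<p_s$. The group therefore contributes at most $p_s$. In total, $\sum_c\mu_k(c)r_{j(c)}\le16L+P$.
\end{proof}

\subsection{Proof of Lemma \ref{Intervals}}

\begin{proof}
Working upward, we cut each active block into intervals, one for each anchor that it contains. An anchor is a single interval. In any other active block, keep the intervals of the active children, and attach each maximal run of inactive children to an adjacent interval. Do this up to an active block equal to $X$.

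Each cell is then in the interval of an anchor that equals or descends from the cell's parent. Let $c\in I_A$ lie in a cell of level $i-1$. The site $c$ and the center of $A$ lie in one level-$i$ block, and $A$ has level at most $i$. Thus $d(c,s_A)\le4r_i+5r_i$. Finally, $\ell(c)\ge i$ because the cell is inactive.
\end{proof}

\subsection{Proof of Claim \ref{Walking}}

\begin{proof}
Let $x$ be the center of a cell of level $i-1$. By \eqref{NotReady}, $g(x)>r_{i-1}/16$. The parent block is active, so $\rho(x)\le5r_i$. Hence $x$ is transitional, and Claim~\ref{Transitional} gives
\begin{align}\label{Cells}
\sum_i r_i\cdot\#\{\text{cells of level }i-1\}=O(\Lambda).
\end{align}

Next we bound the length of $\pi$ inside cells. Let $c,c'$ be consecutive sites in one cell. At each level $j$ where their centers $x_j,x'_j$ differ, $x_j$ is the predecessor of $x'_j$ in $\pi_j$. For low $j$, the center $x'_j=c'$ is loose because $d(c,c')>5r_j$. Take the highest $j$ at which the centers differ and $x'_j$ is loose. At level $j+1$ the centers either coincide or are at most $5r_{j+1}$ apart, so $d(c,c')\le9r_{j+1}$.

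The level-$j$ block of $x'_j$ descends from the cell and so is inactive. By \eqref{NotReady}, $x'_j\in U_j$. This block determines the pair $c,c'$, because $c'$ is its first site. By Claim~\ref{Loose}, the total length inside cells is at most $9\sum_jr_{j+1}|U_j|=O(\Lambda)$.

Consider the closed walk from $s_A$ through $I_A$ in order. Its length can only grow if it returns to $s_A$ between cells. By Lemma~\ref{Intervals}, a cell of level $i-1$ then costs its internal length plus at most $18r_i$. By \eqref{Cells}, these closed walks have total length $O(\Lambda)$.

It remains to enforce the limits, which we do by the usual tour partitioning. Represent the packages of $I_A$, in order, by adjacent half-open intervals of the real line whose lengths are their $\mu$-loads. Mark the points $\theta+\mathbb Z$, with $\theta$ uniform in $[0,1)$. Serve each package whose interval contains a mark on a loop of its own, and serve each maximal run of the other packages on one loop. Such a run has $\mu$-load at most $1$, so it satisfies all three limits.

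A package at site $c$ is marked with probability at most its $\mu$-load. Returning to the vehicle before and after it adds at most $4d(c,s_A)\le36r_{\ell(c)}$. By Claim~\ref{Radial}, the expected total increase is $O(\Lambda)$, so some $\theta$ achieves this bound.
\end{proof}

\subsection{Proof of Claim \ref{Parking}}

\begin{proof}
For $y\in N_i$ write $M_i(y)=\mu_{i\bmod3}(B(y,r_i/8))$. Let $A$ be an anchor with center $y\in N_i$. Every site of $A$ has $\ell\ge i$, and some site $c\in A$ has $\ell(c)=i$. The level-$(i-1)$ center $x$ of $c$ is within $r_i/16$ of $c$, so $B(c,r_i/16)\subseteq B(x,r_i/8)$. The location that makes $c$ ready is within $5r_i$ of $y$. Thus \eqref{Ready} and Lemma~\ref{Nets}(c) give
\begin{align}\label{Price}
p_{s_A}\le r_i+r_iM_i(y).
\end{align}
The children of an anchor are cells. By \eqref{Cells}, the terms $r_i$ in \eqref{Price} therefore sum to $O(\Lambda)$ over all anchors.

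Call $y\in N_i$ \emph{clear} if every site of $B(y,r_i/8)$ has $\ell\ge i$. At a fixed level these balls are disjoint. Hence, by Claim~\ref{Radial},
\begin{align}\label{Clear}
\sum_i\ \sum_{y\in N_i\text{ clear}}r_iM_i(y)\le\sum_{c\in X}\mu(c)\sum_{i\le\ell(c)}r_i=O(\Lambda).
\end{align}
We divide the anchors into three types according to their center $y\in N_i$.

\medskip\noindent\emph{Type 1: $y$ is clear.}
These anchors cost $O(\Lambda)$ by \eqref{Price} and \eqref{Clear}.

\medskip\noindent\emph{Type 2: $y$ is not clear, but all other points of $N_i$ within $4r_i$ of $y$ are clear.}
Take $c\in B(y,r_i/8)$ with $\ell(c)<i$. Then $c$ is not in the anchor, so its level-$i$ center $z$ differs from $y$. The level-$(i-1)$ center of $c$ is within $r_i$ of both $y$ and $z$. By Lemma~\ref{Nets}(b) and (c), $z$ was selected before $y$ and $M_i(z)\ge M_i(y)$. Also $d(y,z)\le2r_i$, so $z$ is clear.

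Two level-$i$ anchors of this type cannot give the same $z$, since their centers would then be within $4r_i$ of each other. These anchors therefore also cost $O(\Lambda)$ by \eqref{Price} and \eqref{Clear}.

\medskip\noindent\emph{Type 3: $y$ is not clear, and another point $y'\in N_i$ within $4r_i$ of $y$ is not clear.}
For each $z\in N_i$ that is not clear, fix a location $\sigma_i(z)\in S$ within $r_i/4$ of $z$. One exists by \eqref{Ready}. At a fixed level, these locations are pairwise more than $r_i/2$ apart.

Fix $\tau>0$ and let $S_\tau=\{s\in S:p_s>\tau\}$. Let $R_i$ be the set of locations $\sigma_i(z)\in S_\tau$ that are within $4.5r_i$ of another location $\sigma_i(z')\in S_\tau$. For an anchor $A$ of Type 3, both $\sigma_i(y)$ and $\sigma_i(y')$ are within $5r_i$ of $y$. If $p_{s_A}>\tau$, then both lie in $S_\tau$ by the choice of $s_A$, and so $\sigma_i(y)\in R_i$. Thus at most $|R_i|$ level-$i$ anchors of Type 3 have $p_{s_A}>\tau$.

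Let $\nu(r)$ be the largest size of a subset of $S_\tau$ with pairwise distances greater than $r$, and let $Z$ attain $\nu(10r_i)$. A point of $Z$ within $r_i/2$ of $R_i$ has two points of $R_i$ within $5r_i$ of it. These pairs are disjoint for different points of $Z$, so there are at most $|R_i|/2$ such points. Adding all other points of $Z$ to $R_i$ gives a set with pairwise distances greater than $r_i/2$. Therefore
\[
|R_i|\le2\bigl(\nu(r_i/2)-\nu(10r_i)\bigr).
\]
Since $10r_i\le r_{i+1}/2$, summing over the levels gives $\sum_i|R_i|\le2|S_\tau|$. The anchors of Type 3 therefore cost at most $\int_0^\infty2|S_\tau|\,d\tau=2P$.
\end{proof}

\subsection{Proof of Theorem \ref{Main}}

\begin{proof}
Claims~\ref{Walking} and~\ref{Parking} give a plan that follows $\pi$ and has foot cost $O(\Lambda)$. Since $\Lambda\le2F^*$, part (a) follows.

For (b), let $\mathrm{TSP}$ be the least $d$-length of a tour of the depot and the customers. Let $\mathrm{len}(\pi)$ be the $d$-length of the tour that leaves the depot, follows $\pi$, and returns. Apply (a) to the scenario with no carrying limits and a single free parking location at the depot. By the triangle inequality, this gives $\mathrm{len}(\pi)\le K\cdot\mathrm{TSP}$.

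In the given scenario, the delivery person travels along a closed route through the depot and all customers. By \eqref{Distortion} and $\delta\le1$, we have $T^*\ge\delta\cdot\mathrm{TSP}$. Also $T^*\ge F^*$.

Take any plan that follows $\pi$, and let $F$ be its foot cost. Let $s,s'$ be consecutive stops, $c$ the last customer served from $s$, and $c'$ the first served from $s'$. Then $d(s,s')\le d(s,c)+d(c,c')+d(c',s')$. The first and last terms are legs that the plan walks, and the middle term is an edge of $\pi$. The two drives at the depot are bounded in the same way, and no leg or edge is used twice. The vehicle's route therefore has $d$-length at most $F+\mathrm{len}(\pi)$, and the completion time is at most
\begin{align}\label{Total}
F+\kappa\delta\bigl(F+K\cdot\mathrm{TSP}\bigr)\le2\kappa F+K\kappa\,T^*.
\end{align}
Choosing a plan with $F\le KF^*$ proves (b).
\end{proof}

\subsection{Proof of Corollary \ref{Cor}}

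\begin{proof}
Part (a) follows by taking expectations in Theorem~\ref{Main}(b).

For (b), move each stop $s$ to the nearest customer $c$ that it serves. Each loop at $s$ has length at least $2d(s,c)$ and grows by at most that amount. The search time is unchanged. The foot cost therefore at most doubles, and \eqref{Total} applies to the new plan.

For (c), $F^*$ is the optimal value of location routing with depots $\Pi$ and opening costs $p_s$. Multi-depot vehicle routing is the case $p\equiv0$. For facility location, take $q=1$ and let $p_s$ be twice the opening cost of $s$. The foot cost is then twice the facility location cost. In each case, apply Theorem~\ref{Main}(a).
\end{proof}

\subsection{Proof of Claim \ref{Kappa}}

\begin{proof}
In both parts $n=m^2$, $\Pi=C$, the depot is at a customer's location, and there are no carrying limits. Both $d$ and $D$ will be metrics with $D\le d$. Getting from customer $c$ to customer $c'$ therefore takes time at least $D(c,c')$.

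(a) Let all customers be at walking distance $1$ from each other. Given an order $c_1,\dots,c_n$, set $p\equiv0$. For $a\ne b$, let $D(c_a,c_b)=1/m$ if $a\equiv b\pmod m$, and $D(c_a,c_b)=1$ otherwise. The distortion is $m$, and $T(\pi)\ge m^2-1$. Driving through one residue class at a time gives $T^*\le2m$. The ratio is at least $m/3$.

(b) Arrange the customers in $m$ rows and $m$ columns. For distinct customers, let $d=1$ within a row and $d=m$ otherwise. Let $D=1/m$ within a column and $D=1$ otherwise. The distortion is $m^2$. In any order, either at least $(n-1)/2$ consecutive pairs change column or at least $(n-1)/2$ change row.

In the first case take $p\equiv0$. Then $T(\pi)\ge(n-1)/2$, while driving column by column gives $T^*\le2m$. In the second case take $p\equiv m$. Each change of row requires a new stop or a walk of length at least $m$, so $T(\pi)\ge m(n-1)/2$. Parking once at the depot's location and walking row by row gives $T^*\le2n$. In both cases the ratio is $\Omega(m)$.
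\end{proof}

\end{appendices}
\end{document}
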